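# Linear Hypothesis Testing in High-Dimensional Expected Shortfall Regression with Arbitrary Loadings and Extreme Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

Expected shortfall (ES) regression describes how covariates affect the average outcome in a tail of probability $\alpha$. Existing tests for a linear combination $a^{\mathrm T}\theta^*$ of high-dimensional ES coefficients keep $\alpha$ away from zero, restrict the loading $a$ and the precision matrix, and assume a smooth density and more than two moments. We construct a debiased estimator that is asymptotically normal for every loading. It needs only uniformly integrable second moments, requires no density, and allows $\alpha\to0$. The sparsity requirement splits into $s_\beta\log p=o(\sqrt{n\alpha})$ for the quantile coefficients and $s_\theta\log p=o(\sqrt n)$ for the ES coefficients, the latter measured in the capped-$\ell_1$ sense. Both conditions are necessary for $\alpha\le1/2$ and $p\ge n^{2+c}$. In terms of support size, $\|\theta^*\|_0\log p=o(\sqrt n+1/\alpha)$ suffices. This passes the square-root barrier in the far tail, and it is sharp up to a factor $\log n$ in the second term.

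**Keywords:** debiased inference, expected shortfall, extreme quantile, heavy-tailed data, minimax lower bound

## 1. Introduction

Expected shortfall summarizes a tail by its average, and it is most informative when that tail is rare. Let $Q_u(Y|X)=\inf\{y:\mathbb P(Y\le y|X)\ge u\}$ and $E_\alpha(Y|X)=\alpha^{-1}\int_0^\alpha Q_u(Y|X)\,\mathrm du$. We observe $n$ independent copies of $(Y,X)\in\mathbb R\times\mathbb R^p$ satisfying

$$Q_\alpha(Y|X)=X^{\mathrm T}\beta^*,\qquad E_\alpha(Y|X)=X^{\mathrm T}\theta^*.\tag{1}$$

The target is $\omega^*=a^{\mathrm T}\theta^*$ for a given loading $a\ne0$.

Dimitriadis and Bayer (2019) fitted (1) with the joint losses of Fissler and Ziegel (2016). Barendse (2020) introduced an orthogonal two-step method, which He et al. (2023) made robust to heavy tails. Barendse (2023) and Zhang et al. (2025) studied sparse versions, and the latter obtained coordinatewise confidence intervals under light tails.

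The closest result to ours is Theorem 6 of Wu et al. (2025). With $\Sigma=\mathbb E(XX^{\mathrm T})$ and $\alpha$ fixed, it gives an asymptotically normal estimator of $\omega^*$ when

$$\|\Sigma^{-1}a\|_1\lesssim\|a\|_2,\qquad \frac{\|a\|_1}{\|a\|_2}=o\Big(\sqrt{n/\log p}\Big),\qquad(\|\beta^*\|_0\vee\|\theta^*\|_0)\log p=o(\sqrt n).\tag{2}$$

It also assumes a conditional density that is positive and Lipschitz at the quantile, and a third moment in the lower tail. The authors remark that $2+\delta$ moments would suffice. Rao et al. (2026) and Wang et al. (2026) have since treated streaming data. The former consider single coordinates. The latter retain the first restriction in (2), a Lipschitz density, more than two moments, and a level bounded away from zero.

These restrictions exclude natural questions. Even for $\Sigma=I_p$, condition (2) rules out the average of a growing number of coefficients. A theory for fixed $\alpha$ also cannot say whether sparsity should be compared with $n$ or with the number $n\alpha$ of tail observations. Regression at vanishing tail levels has been studied for other targets (Chernozhukov, 2005; Tang et al., 2024; Chen and Zhou, 2026), but we know of no such inference theory for sparse ES regression.

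We prove asymptotic normality for every $a$, with no sparsity condition on $\Sigma^{-1}$, whenever

$$s_\beta\log p=o(\sqrt{n\alpha})\qquad\text{and}\qquad s_\theta\log p=o(\sqrt n).\tag{3}$$

Here $s_\beta$ bounds $\|\beta^*\|_0$, and $s_\theta$ bounds a capped-$\ell_1$ index that never exceeds $\|\theta^*\|_0$. Our distributional assumptions are implied by those of Wu et al. (2025), and in their setting we obtain the same asymptotic variance. We also show that neither part of (3) can be relaxed. Finally, given the first part of (3), the second holds as soon as

$$\|\theta^*\|_0\log p=o(\sqrt n+1/\alpha).\tag{4}$$

For example, let $\alpha=n^{-3/4}$ and let $p$ be polynomial in $n$. Then about $n^{1/4}$ observations fall in the tail, yet $\theta^*$ may have $o(n^{3/4}/\log n)$ nonzero entries.

**Notations:** For $z\in\mathbb R^n$, let $\|z\|_{n,q}=(n^{-1}\sum_i|z_i|^q)^{1/q}$. Products of such vectors are taken entrywise. The design matrix is $\mathbb X$, and $\|\cdot\|_{\max}$ is the largest absolute entry of a matrix. We write $t_-=\min(t,0)$, $t_+=\max(t,0)$, and

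$$\mu=\sqrt{\log(p)/n},\qquad\eta=\sqrt{\log(p)/(n\alpha)}.$$

The abbreviation w.h.p. means with probability tending to one.

## 2. Preliminaries

This section recalls the two-step representation of the model and gives an exact formula for the effect of the first step on the second.

### 2.1 Joint Linear Quantile and Expected Shortfall Model

We may write $Y_i=Q_{U_i}(Y|X_i)$, where $U_i$ is uniform on $(0,1)$ and independent of $X_i$. Set

$$\varepsilon_i=Y_i-X_i^{\mathrm T}\beta^*,\qquad I_i=\mathbb 1(U_i\le\alpha),\qquad\psi_i=\alpha-I_i.$$

Then $\varepsilon_i\le0$ when $I_i=1$ and $\varepsilon_i\ge0$ otherwise, so $\varepsilon_{i,-}=I_i\varepsilon_i$. With the check loss $\rho_\alpha(t)=\alpha t-t_-$, the pseudo-response of Barendse (2020) is

$$Z_i(\beta)=(Y_i-X_i^{\mathrm T}\beta)_-+\alpha X_i^{\mathrm T}\beta=\alpha Y_i-\rho_\alpha(Y_i-X_i^{\mathrm T}\beta).\tag{5}$$

Let $\xi_i=\varepsilon_{i,-}-\mathbb E(\varepsilon_{i,-}|X_i)$. Model (1) gives

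$$\mathbb E(\varepsilon_{i,-}|X_i)=\alpha X_i^{\mathrm T}(\theta^*-\beta^*),\qquad Z_i(\beta^*)=\alpha X_i^{\mathrm T}\theta^*+\xi_i.\tag{6}$$

### 2.2 An Exact Expansion of the Pseudo-Response

Put $t=X_i^{\mathrm T}(\beta-\beta^*)$. Checking the cases $I_i=0$ and $I_i=1$ shows that

$$Z_i(\beta)-Z_i(\beta^*)=\psi_it-D_i(t),\qquad D_i(t)=\{(1-2I_i)t-|\varepsilon_i|\}_+.\tag{7}$$

This is a form of the identity of Knight (1998) that allows atoms. The function $D_i$ is convex, and $0\le D_i(t)\le|t|$. By (5), the same nonnegative remainder appears in the check loss. We can therefore bound it using the optimality of the quantile estimator, without expanding a density.

## 3. Weighted $\ell_1$-Penalized Expected Shortfall Regression

Let $\sigma>0$ be the unknown tail scale in Conditions 2 and 3 below. For some $s_\beta,s_\theta\ge1$, we assume

$$\|\beta^*\|_0\le s_\beta,\qquad\sum_{j=1}^p\min\Big\{1,\frac{|\theta_j^*|}{\sigma\eta}\Big\}\le s_\theta.\tag{8}$$

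The second inequality is the capped-$\ell_1$ condition used by Zhang and Zhang (2014). It holds whenever $\|\theta^*\|_0\le s_\theta$.

The procedure consists of three convex programs with one tuning constant $A$. It uses neither $\sigma$ nor the sparsity levels.

Let $\bar a$ keep the $\lceil\mu^{-2}\rceil\wedge p$ entries of $a$ that are largest in absolute value, and set the others to zero. We first choose $w\in\mathbb R^n$ to minimize $\|w\|_{n,2}$ subject to

$$\|a-\mathbb X^{\mathrm T}w/n\|_\infty\le A\mu\|\bar a\|_2,\tag{9}$$

$$\bar a^{\mathrm T}\mathbb X^{\mathrm T}w/n\ge\|\bar a\|_2^2/2,\tag{10}$$

$$\|w\|_{n,3}\le(n\alpha)^{1/12}\|\bar a\|_2.\tag{11}$$

If the constraints are infeasible, set $w=0$. These weights depend only on the covariates.

Next, put $v_i=1+|w_i|/\|\bar a\|_2$ and compute the weighted quantile estimator

$$\widehat\beta\in\operatorname*{argmin}_\beta\Big\{\frac1n\sum_{i=1}^nv_i\rho_\alpha(Y_i-X_i^{\mathrm T}\beta)+\lambda_q\|\beta\|_1\Big\},\qquad\lambda_q=A\alpha\eta.\tag{12}$$

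With $\widehat Z_i=Z_i(\widehat\beta)$ and $\widehat\varepsilon_i=Y_i-X_i^{\mathrm T}\widehat\beta$, the ES estimator is

$$\widehat\theta\in\operatorname*{argmin}_\theta\Big\{\frac1{2n}\sum_{i=1}^n(\widehat Z_i-\alpha X_i^{\mathrm T}\theta)^2+\alpha\lambda_e\|\theta\|_1\Big\},\qquad\lambda_e=A\mu\|\widehat\varepsilon_-\|_{n,2}.\tag{13}$$

Finally, let $\widehat\xi_i=\widehat Z_i-\alpha X_i^{\mathrm T}\widehat\theta$ and define

$$\widehat\omega=a^{\mathrm T}\widehat\theta+\frac1{n\alpha}\sum_{i=1}^nw_i\widehat\xi_i,\qquad\widehat s^{\,2}(w)=\frac1n\sum_{i=1}^nw_i^2\widehat\xi_i^{\,2}.\tag{14}$$

Tests and confidence intervals use normal critical values and the standard error $\widehat s(w)/(\alpha\sqrt n)$.

To see why (12) is weighted, write $\widehat t_i=X_i^{\mathrm T}(\widehat\beta-\beta^*)$ and $\widehat D_i=D_i(\widehat t_i)$. By (6) and (7),

$$\widehat\xi_i=\xi_i+\psi_i\widehat t_i-\widehat D_i-\alpha X_i^{\mathrm T}(\widehat\theta-\theta^*),\tag{15}$$

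and hence

$$\widehat\omega-\omega^*=\frac1{n\alpha}\sum_{i=1}^nw_i\xi_i+(a-\mathbb X^{\mathrm T}w/n)^{\mathrm T}(\widehat\theta-\theta^*)+\frac1{n\alpha}\sum_{i=1}^nw_i(\psi_i\widehat t_i-\widehat D_i).\tag{16}$$

Wu et al. (2025) take $w=\mathbb X\widehat u$ and control the nonlinear remainder through $\|\widehat u\|_1$, which leads to the first restriction in (2). Here $|\sum_iw_i\widehat D_i|\le\|\bar a\|_2\sum_iv_i\widehat D_i$, and the basic inequality for (12) bounds the right-hand side directly. The middle term of (16) is controlled by (9), whose tolerance $\mu$ depends on $n$ rather than $n\alpha$. This is the source of the asymmetry in (3).

**Remark 1** *Constraint (9) follows Javanmard and Montanari (2014) and Athey et al. (2018), and (10) adapts the variance-enhancing constraint of Cai et al. (2021). The norm $\|\bar a\|_2$ appears in the analysis of Gaussian linear models by Xie and Huang (2026). Tan (2024) combined calibration weights with weighted lasso quantile regression in sensitivity analysis. Program (13) is the lasso of Zhang et al. (2025), with a self-normalized penalty in the spirit of Belloni et al. (2012).*

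## 4. Theoretical Analysis

Fix $K\ge2$ and a nonincreasing function $\varphi$ with $\varphi=1$ on $[0,K]$ and $\varphi(t)\to0$ as $t\to\infty$. Fix $A\ge50K^3$. Everything else, including $p,\alpha,\sigma,a$ and the distribution, may vary with $n$. The results hold along every such sequence and are therefore uniform. In Sections 4.1 and 4.2, the constants $c,C>0$ depend only on $K$ and $A$.

### 4.1 Upper Bounds on the Estimation Error

**Condition 1** *We have $\|X\|_\infty\le K$ almost surely. For every unit vector $u$, $\mathbb E(X^{\mathrm T}u)^2\ge K^{-2}$ and $\mathbb E|X^{\mathrm T}u|^3\le K^3$.*

**Condition 2** *We have $\alpha(1+1/K)<1$ and, almost surely,*
$$|Q_{\alpha(1+t)}(Y|X)-Q_\alpha(Y|X)|\le K\sigma|t|\qquad\text{for }|t|\le1/K.$$

**Condition 3** *Almost surely, $\mathbb E(\varepsilon_-^2|X)\ge K^{-2}\alpha\sigma^2$ and*
$$\mathbb E\{\varepsilon_-^2\mathbb 1(|\varepsilon_-|>t\sigma)|X\}\le K^2\alpha\sigma^2\varphi(t)\qquad\text{for all }t\ge0.$$

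Condition 1 is the design condition of Wu et al. (2025). Condition 2 holds if $\varepsilon$ has a conditional density of at least $\alpha/(K\sigma)$ on $[-2\sigma,2\sigma]$. It also permits unbounded densities and atoms. Condition 3 is uniform square integrability of the lower tail, and the upper tail needs no moments. For fixed $\alpha$, the assumptions of their Theorem 6 imply all three conditions with constant $\sigma$.

For an example with $\alpha\to0$, take a linear location-scale model whose scale is bounded above and away from zero. If the noise has quantile function $-u^{-1/q}$ near $u=0$, with $q>2$, then Conditions 2 and 3 hold with $\sigma=\alpha^{-1/q}$.

The estimation bounds require

$$p\to\infty,\qquad s_\beta^2\log p=o(n\alpha),\qquad s_\theta\log p=o(n).\tag{17}$$

**Proposition 2** *Under Conditions 1–3, (8) and (17), w.h.p.*
$$\|\widehat\beta-\beta^*\|_1\le C\sigma s_\beta\eta\qquad\text{and}\qquad\frac1n\sum_{i=1}^nv_i\widehat D_i\le\frac32\lambda_q\|\widehat\beta-\beta^*\|_1.$$

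**Theorem 3** *Under the same assumptions, w.h.p. $\|\widehat\theta-\theta^*\|_1\le C\sigma s_\theta\eta$.*

### 4.2 Asymptotic Normality of the Debiased Estimator

Define

$$\Delta_n=\frac{s_\beta\log p}{\sqrt{n\alpha}}+\frac{s_\theta\log p}{\sqrt n},\qquad s^2(w)=\frac1n\sum_{i=1}^nw_i^2\,\mathbb E(\xi_i^2|X_i).$$

We first give a Bahadur representation and then the main theorem.

**Theorem 4** *Under Conditions 1–3, (8) and (17), for any loadings $a\ne0$, w.h.p.*
$$\Big|\widehat\omega-\omega^*-\frac1{n\alpha}\sum_{i=1}^nw_i\xi_i\Big|\le C\,\frac{\sigma\|\bar a\|_2}{\sqrt{n\alpha}}\,\Delta_n.$$

**Theorem 5** *Assume Conditions 1–3 and (8), and let $p\to\infty$ and $\Delta_n\to0$. For any loadings $a\ne0$,*
$$\alpha\sqrt n\,(\widehat\omega-\omega^*)/\widehat s(w)\xrightarrow{\mathrm d}\mathcal N(0,1).$$
*Moreover, $\widehat s(w)/s(w)\to1$ in probability, and w.h.p.*
$$c\,\frac{\sigma\|\bar a\|_2}{\sqrt{n\alpha}}\le\frac{\widehat s(w)}{\alpha\sqrt n}\le C\,\frac{\sigma\|\bar a\|_2}{\sqrt{n\alpha}}.$$

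For dense loadings, $\|\bar a\|_2$ can be much smaller than $\|a\|_2$. If $a=(1,\ldots,1)^{\mathrm T}$ and $p>n$, it is of order $\sqrt{n/\log p}$ rather than $\sqrt p$.

Condition 3 bounds the distance between the conditional ES and the conditional quantile. This limits how many ES coefficients can be large outside the support of $\beta^*$, with the following consequence.

**Corollary 6** *Assume Conditions 1–3, $p\to\infty$, $\|\beta^*\|_0\le s_\beta$ and $s_\beta\log p=o(\sqrt{n\alpha})$. The conclusions of Theorem 5 hold in each of two cases:*

*(i) $\|\theta^*\|_0\log p=o(\sqrt n+1/\alpha)$.*

*(ii) $\alpha\log p\to0$, and the convex hull of the supports of $X$ and $-X$ contains $[-1/K,1/K]^p$.*

Case (ii) assumes no sparsity of $\theta^*$. It covers, for instance, an intercept together with sign-valued covariates of full support. The next result shows that the added generality costs no precision in the setting of (2).

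**Proposition 7** *In Theorem 5, suppose also that $\|a\|_1+\|\Sigma^{-1}a\|_1=o(\|a\|_2/\mu)$. Then, with $\Lambda=\mathbb E(\xi^2XX^{\mathrm T})$,*
$$s^2(w)\big/\big(a^{\mathrm T}\Sigma^{-1}\Lambda\Sigma^{-1}a\big)\xrightarrow{\mathbb P}1.$$

### 4.3 Necessity of the Sparsity Conditions

For given $n,p,\alpha,\sigma$, let $\mathcal P$ be the class of distributions satisfying (1), (8) and Conditions 1–3. Let $\mathcal P^{\rm ex}$ be its exactly sparse subclass, in which $\|\theta^*\|_0\le s_\theta$. Put

$$\Delta_n^{\rm ex}=\frac{s_\beta\log p}{\sqrt{n\alpha}}+\min\Big\{\frac{s_\theta\log p}{\sqrt n},\sqrt{\frac{\alpha s_\theta\log p}{\log n}}\Big\}.$$

The lower bounds already hold for the single coefficient $\theta_2^*$.

**Theorem 8** *Let $K$ exceed a suitable absolute constant and fix $\zeta\in(0,1/2)$. Let $p\to\infty$ and $\alpha\le1/2$, and let $s_\beta,s_\theta\ge3$ be integers with $s_\beta^2\log p\le n\alpha$. Consider either setting:*

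*(i) $(\mathcal Q,\Gamma_n)=(\mathcal P,\Delta_n)$, with $n\le p^{1/2-\zeta}$ and $s_\theta\log p\le n\sqrt\alpha$.*

*(ii) $(\mathcal Q,\Gamma_n)=(\mathcal P^{\rm ex},\Delta_n^{\rm ex})$, with $s_\beta\vee s_\theta\le p^{1/2-\zeta}$ and $s_\theta\log p\le n$.*

*Then, for some $c=c(\zeta)>0$ and all large $n$,*
$$\inf_{\widetilde\omega}\sup_{P\in\mathcal Q}P^n\Big\{|\widetilde\omega-\theta_2^*|\ge\frac{c\sigma(1+\Gamma_n)}{\sqrt{n\alpha}}\Big\}\ge\frac14.\tag{18}$$
*If $\Gamma_n\not\to0$, there are no statistics $\widetilde\omega$ and $\widetilde s>0$ and no constant $C$ such that, uniformly over $\mathcal Q$, both $(\widetilde\omega-\theta_2^*)/\widetilde s\xrightarrow{\mathrm d}\mathcal N(0,1)$ and $\widetilde s\le C\sigma/\sqrt{n\alpha}$ w.h.p.*

The classes grow with the sparsity levels, so the last assertion persists for larger $s_\beta$ and $s_\theta$. Thus, when $\alpha\le1/2$, $n\le p^{1/2-\zeta}$ and $\log p=o(n\alpha)$, condition (3) is necessary and sufficient for Gaussian inference over $\mathcal P$ at the rate $\sigma/\sqrt{n\alpha}$. Under (17), Theorem 4 also shows that $\widehat\omega$ attains the rate (18) in setting (i).

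Under exact sparsity, setting (ii) makes $s_\theta\log p=o(\sqrt n+\alpha^{-1}\log n)$ necessary. Hence (4) is sharp for $\alpha\gtrsim n^{-1/2}\log n$, and within a factor $\log n$ of sharp at smaller levels.

**Remark 9** *The distributions used in the proof have Lipschitz conditional densities and bounded errors. In setting (ii) with $s_\theta\le1/\mu$, they also have $\|\Sigma^{-1}e_2\|_1\le4$, where $e_2$ is the second coordinate vector. For fixed $\alpha\le1/2$ and sparsity at most $p^{1/2-\zeta}$, the last condition in (2) is therefore necessary even under the stronger assumptions of Wu et al. (2025).*

## 5. Discussion

The two coefficient vectors in (1) limit inference in different ways. The admissible sparsity of the nuisance quantile is governed by the number of tail observations, while that of the ES coefficients is governed by the full sample size.

Several questions remain open. We have not closed the logarithmic gap for exactly sparse $\theta^*$ when $\alpha\ll n^{-1/2}\log n$. The lower bounds concern one coefficient, so they do not show that the interval has optimal length for each loading. Our bounds hold with probability tending to one, and they do not replace the exponential deviation bounds available for Huber estimators. Finally, the theoretical value of $A$ is conservative, and we have not studied its numerical calibration.

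## Appendix A. Auxiliary Lemmas

The procedure is equivariant under rescaling of $Y$ and of $a$. We therefore take $\sigma=1$ and $\|\bar a\|_2=1$. Note that $\sqrt\alpha\mu=\alpha\eta$. Also, (17) gives $s_\beta\eta\to0$ and $n\alpha\to\infty$.

Since $\varepsilon_-=I\varepsilon$, Cauchy–Schwarz gives $\{\mathbb E(\varepsilon_-|X)\}^2\le\alpha\mathbb E(\varepsilon_-^2|X)$. Combining this with (6), Condition 3 and $1-\alpha>1/(K+1)$, we obtain

$$|X^{\mathrm T}(\theta^*-\beta^*)|\le K,\qquad\frac{\alpha}{K^2(K+1)}\le\mathbb E(\xi^2|X)\le K^2\alpha\quad\text{almost surely}.\tag{19}$$

Moreover, $|\xi_i|\le|\varepsilon_{i,-}|\vee K$. Consequently, each of $z_i=\psi_i,I_i,\varepsilon_{i,-},\xi_i$ satisfies, conditionally on $\mathbb X$,

$$\mathbb E\{z_i^2\mathbb 1(|z_i|>t)\}\le K^2\alpha\varphi(t)\qquad\text{for all }t\ge0.\tag{20}$$

**Lemma 10** *Let $(G_i,H_i,\mathsf x_i)$, $i\le n$, be independent. Suppose $\mathsf x_i\in[-B,B]^d$ with $d\le p^2$, and $G_i:\mathbb R\to\mathbb R$ is $H_i$-Lipschitz with $G_i(0)=0$. If $n^{-1}\sum_i\mathbb EH_i^2\le H^2$, then for each $r>0$, with probability at least $1-1/\log p$,*
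$$\sup_{\|\delta\|_1\le r}\Big|\frac1n\sum_{i=1}^n\{G_i(\mathsf x_i^{\mathrm T}\delta)-\mathbb EG_i(\mathsf x_i^{\mathrm T}\delta)\}\Big|\le12BHr\mu.$$

**Lemma 11** *Let $z_i$ be independent and satisfy (20). Let $u\in\mathbb R^n$ be deterministic, with $\|u\|_{n,2}=O(1)$ and $\|u\|_{n,3}^3=o(\sqrt{n\alpha})$. Then $W_i=u_iz_i/\sqrt{n\alpha}$ satisfies $\sum_i\mathbb E\{W_i^2\mathbb 1(|W_i|>\epsilon)\}\to0$ for every $\epsilon>0$, and $\sum_i(W_i^2-\mathbb EW_i^2)\to0$ in probability.*

**Lemma 12** *Under Condition 1 and (17), w.h.p. $w^\circ=\mathbb X\Sigma^{-1}\bar a$ satisfies (9)–(11), and $1/(4K)\le\|w\|_{n,2}\le\|w^\circ\|_{n,2}\le2K$.*

We apply Lemmas 10 and 11 conditionally on $\mathbb X$ whenever the weights are involved. Their conclusions hold along every sequence of designs in the event of Lemma 12, and hence also unconditionally.

**Lemma 13** *Under Conditions 1–3 and (17), the following hold w.h.p.*

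*(a) Each of $\|n^{-1}\sum_iv_i\psi_iX_i\|_\infty$, $\|n^{-1}\sum_iw_i\psi_iX_i\|_\infty$ and $\|n^{-1}\sum_i\psi_iX_iX_i^{\mathrm T}\|_{\max}$ is at most $\lambda_q/2$.*

*(b) $\|n^{-1}\sum_i\xi_iX_i\|_\infty\le12K^2\alpha\eta$.*

*(c) $\|\mathbb X\delta\|_{n,2}\ge K^{-7}\|\delta\|_2-12K\mu\|\delta\|_1$ for all $\delta\in\mathbb R^p$.*

The last two lemmas serve the lower bound. In both, $\alpha\le1/2$ and $K$ exceeds an absolute constant.

**Lemma 14** *There are absolute constants $c_*,C_*>0$ and $m_0$, and Lipschitz densities $f_{q,b}$ for $|q|,|b|\le c_*$, with the following properties. The map $(q,b)\mapsto f_{q,b}$ is affine. The $\alpha$-quantile of $f_{q,b}$ is $q$, and its ES is $m_0+b+q^2/5$. Conditions 2 and 3 hold for $f_{q,b}$ and for its rescalings by factors in $[1,2]$. Finally,*
$$\chi^2(f_{q,b},f_{q',b'})\le C_*\alpha\{(q-q')^2+(b-b')^2\}.$$

**Lemma 15** *For each $\zeta\in(0,1/2)$ there are $c_0,c\in(0,1)$ with the following property. Let the integer $k$ satisfy $1\le k\le p^{1/2-\zeta}\wedge\mu^{-2}$, and set*
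$$\pi_0=c_0k\mu^2,\qquad M^2=k\wedge2\log(2/\pi_0).$$
*Let $h>0$ satisfy $\alpha h^2\le\pi_0$ and $hM\le c_0$. In each case below, there are a law $P_0$ and a finite family $\{P_S\}$, all satisfying (1) and Conditions 1–3, such that $\chi^2(\bar P,P_0^n)\to0$ as $p\to\infty$. Here $\bar P$ is the average of the $P_S^n$. Under $P_0$, $\beta^*=0$ and $\|\theta^*\|_0\le2$. The gap $\theta_2^*(P_0)-\theta_2^*(P_S)$ does not depend on $S$.*

*(I) Under $P_S$, $\|\beta^*\|_0=k$ and $\|\theta^*\|_0\le2$. The gap is at least $ch^2$.*

*(II) Under $P_S$, $\beta^*=0$, and the nonzero entries of $\theta^*$ are an intercept and $k$ entries equal to $h/\sqrt k$. The gap is at least $ch\sqrt k\,\mu$.*

## Appendix B. Proof of Main Results

Throughout B.1–B.4 we work on the events of Lemmas 12 and 13, and write $\widehat\delta=\widehat\beta-\beta^*$.

### B.1 Proof of Proposition 2

We follow the localization scheme of Belloni and Chernozhukov (2011). Let $F(\delta)=n^{-1}\sum_iv_iD_i(X_i^{\mathrm T}\delta)$, and let $\mathcal S$ be the support of $\beta^*$. By (5), (7), the optimality of $\widehat\beta$ and Lemma 13(a),

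$$0\le F(\widehat\delta)\le\frac1n\sum_iv_i\psi_i\widehat t_i+\lambda_q(\|\beta^*\|_1-\|\widehat\beta\|_1)\le\frac{\lambda_q}2\big(3\|\widehat\delta_{\mathcal S}\|_1-\|\widehat\delta_{\mathcal S^c}\|_1\big).$$

This proves the second claim. It also gives $\|\widehat\delta\|_1\le4\sqrt{s_\beta}\|\widehat\delta\|_2$.

For the first claim, put $V_i=U_i/\alpha-1$ and $J_i=\mathbb 1(|V_i|\le1/K)$. Condition 2 gives $|\varepsilon_i|\le K|V_i|$ when $J_i=1$. Therefore

$$D_i(t)\ge G_i(t):=J_i\{(1-2I_i)t-K|V_i|\}_+.$$

The variable $V_i$ is independent of $X_i$, has density $\alpha$ on $[-1/K,1/K]$, and has sign $1-2I_i$ almost surely. For $|t|\le1$, it follows that

$$\mathbb EG_i(t)=\alpha\int_0^{1/K}(|t|-Ky)_+\,\mathrm dy=\frac{\alpha t^2}{2K}.$$

Set $r=64K^3As_\beta\eta$. By (17), $Kr\le1$ for large $n$. The function $G_i$ is $J_i$-Lipschitz, and $\mathbb EJ_i^2\le\alpha$. Since $v_i\ge1$, Lemma 10 shows that w.h.p.

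$$F(\delta)\ge\frac{\alpha\|\delta\|_2^2}{2K^3}-12K\alpha\eta r\qquad\text{whenever }\|\delta\|_1\le r.$$

Suppose that $\|\widehat\delta\|_1>r$, and let $\delta=r\widehat\delta/\|\widehat\delta\|_1$. Convexity and $F(0)=0$ give $F(\delta)\le3\lambda_qr/2$. The cone inequality gives $\|\delta\|_2^2\ge r^2/(16s_\beta)$. Together, these imply

$$r\le32K^3(3A/2+12K)s_\beta\eta<r,$$

a contradiction. ∎

### B.2 Proof of Theorem 3

We first locate $\lambda_e$. By (7), $\widehat\varepsilon_{i,-}-\varepsilon_{i,-}=-I_i\widehat t_i-\widehat D_i$. Since $\widehat D_i\le|\widehat t_i|\le K\|\widehat\delta\|_1$, Proposition 2 gives

$$\|\widehat\varepsilon_--\varepsilon_-\|_{n,2}\le\big\{K\|I\|_{n,2}+(3K\lambda_q/2)^{1/2}\big\}\|\widehat\delta\|_1=o_{\mathbb P}(\sqrt\alpha).$$

Lemma 11 with $u_i=1$ and $z_i=\varepsilon_{i,-}$, together with Condition 3, now shows that w.h.p.

$$A\alpha\eta/(2K)\le\lambda_e\le2KA\alpha\eta.$$

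The noise in (13) is $\widehat Z_i-\alpha X_i^{\mathrm T}\theta^*=\xi_i+\psi_i\widehat t_i-\widehat D_i$. By Lemma 13 and Proposition 2, w.h.p.

$$\Big\|\frac1n\sum_i(\xi_i+\psi_i\widehat t_i-\widehat D_i)X_i\Big\|_\infty\le12K^2\alpha\eta+2K\lambda_q\|\widehat\delta\|_1\le\frac{\lambda_e}2.$$

The last step uses $A\ge50K^3$ and $\|\widehat\delta\|_1\le Cs_\beta\eta\to0$.

Let $d=\alpha(\widehat\theta-\theta^*)$ and $\mathcal T=\{j:|\theta_j^*|>\eta\}$. By (8), $|\mathcal T|\le s_\theta$ and $\|\theta^*_{\mathcal T^c}\|_1\le s_\theta\eta$. The basic inequality for (13) gives

$$\|\mathbb Xd\|_{n,2}^2+\lambda_e\|d\|_1\le4\lambda_e\|d_{\mathcal T}\|_1+4\lambda_e\alpha s_\theta\eta.$$

If $\|d_{\mathcal T}\|_1\le\alpha s_\theta\eta$, then $\|d\|_1\le8\alpha s_\theta\eta$ and we are done.

Otherwise the right-hand side is at most $8\lambda_e\sqrt{s_\theta}\|d\|_2$, so $\|d\|_1\le8\sqrt{s_\theta}\|d\|_2$. As $s_\theta\mu^2\to0$, Lemma 13(c) then gives $\|\mathbb Xd\|_{n,2}\ge\|d\|_2/(2K^7)$ for large $n$. Hence $\|d\|_2\le C\sqrt{s_\theta}\lambda_e$ and $\|d\|_1\le C\alpha s_\theta\eta$. ∎

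### B.3 Proof of Theorem 4

By (9) and Theorem 3, the middle term of (16) is at most $Cs_\theta\mu\eta$ in absolute value. For the last term, use Lemma 13(a), $|w_i|\le v_i$ and Proposition 2:

$$\frac1{n\alpha}\Big|\sum_iw_i(\psi_i\widehat t_i-\widehat D_i)\Big|\le\frac{2\lambda_q}\alpha\|\widehat\delta\|_1\le Cs_\beta\eta^2.$$

The claim follows because $s_\theta\mu\eta+s_\beta\eta^2=\Delta_n/\sqrt{n\alpha}$. ∎

### B.4 Proof of Theorem 5

The assumptions imply (17). By (19) and Lemma 12, $c\alpha\le s^2(w)\le C\alpha$. By (11), $\|w\|_{n,3}^3\le(n\alpha)^{1/4}$. Lemma 11 and the Lindeberg–Feller theorem therefore give

$$\frac{\sum_iw_i\xi_i}{\sqrt n\,s(w)}\xrightarrow{\mathrm d}\mathcal N(0,1),\qquad\frac{\|w\xi\|_{n,2}}{s(w)}\xrightarrow{\mathbb P}1.$$

By Theorem 4, the first statistic differs from $\alpha\sqrt n(\widehat\omega-\omega^*)/s(w)$ by at most $C\Delta_n$ w.h.p.

It remains to show that $\|w(\widehat\xi-\xi)\|_{n,2}=o_{\mathbb P}(\sqrt\alpha)$. We bound the three error terms in (15). Since $\|w\psi\|_{n,2}=O_{\mathbb P}(\sqrt\alpha)$,

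$$\|w\psi\widehat t\,\|_{n,2}\le K\|\widehat\delta\|_1\|w\psi\|_{n,2}=o_{\mathbb P}(\sqrt\alpha).$$

Bounding an $\ell_2$-norm by an $\ell_1$-norm and using Proposition 2, w.h.p.

$$\|w\widehat D\|_{n,2}\le\frac1{\sqrt n}\sum_i|w_i|\widehat D_i\le C\sqrt n\,\alpha s_\beta\eta^2\le C\sqrt\alpha\,\Delta_n.$$

Finally, by Theorem 3, w.h.p.

$$\alpha\|w\,\mathbb X(\widehat\theta-\theta^*)\|_{n,2}\le C\alpha s_\theta\eta=C\sqrt\alpha\,s_\theta\mu\le C\sqrt\alpha\,\Delta_n.$$

Thus $\widehat s(w)/s(w)\to1$ in probability, and Slutsky's theorem completes the proof. ∎

### B.5 Proof of Corollary 6

Let $R=\sum_{j\notin\mathcal S}|\theta_j^*|$, where $\mathcal S$ is the support of $\beta^*$. Then (8) holds with $s_\theta=\min\{1\vee\|\theta^*\|_0,\ s_\beta+R/\eta\}$. For this choice,

$$\frac{s_\theta\log p}{\sqrt n}\le\frac{s_\beta\log p}{\sqrt n}+\min\Big\{\frac{\|\theta^*\|_0\log p}{\sqrt n},\,R\sqrt{\alpha\log p}\Big\}.$$

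By (19) and Condition 1, $\|\theta^*-\beta^*\|_2\le K^2$. Hence $R\le K^2\|\theta^*\|_0^{1/2}$, and the minimum tends to zero in case (i).

In case (ii), the bound $|x^{\mathrm T}(\theta^*-\beta^*)|\le K$ extends from the support of $X$ to its symmetric convex hull. It follows that $R\le\|\theta^*-\beta^*\|_1\le K^2$. In both cases $\Delta_n\to0$. ∎

### B.6 Proof of Proposition 7

Since $\|a-\bar a\|_\infty\le\mu$ and $\|a\|_2\ge1$, we have $\|a-\bar a\|_2^2\le\mu\|a\|_1=o(\|a\|_2^2)$. Thus $\|a-\bar a\|_2\to0$.

Let $u=\Sigma^{-1}a$. Lemma 12, the law of large numbers and (9) give

$$\|w\|_{n,2}^2\le a^{\mathrm T}u+o_{\mathbb P}(1),\qquad\|\mathbb Xu\|_{n,2}^2=a^{\mathrm T}u+o_{\mathbb P}(1),\qquad w^{\mathrm T}\mathbb Xu/n\ge a^{\mathrm T}u-A\mu\|u\|_1.$$

Expanding the square yields $\|w-\mathbb Xu\|_{n,2}=o_{\mathbb P}(1)$. By (19) and the law of large numbers, $s^2(w)/\alpha=u^{\mathrm T}\Lambda u/\alpha+o_{\mathbb P}(1)$. The leading term is bounded away from zero. ∎

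The weights $\mathbb X\widehat u$ of Wu et al. (2025) satisfy the same three relations under their assumptions, because $u$ is w.h.p. feasible for their program. The two asymptotic variances therefore agree.

### B.7 Proof of Theorem 8

For each of the three terms of $1+\Gamma_n$, we give hypotheses in $\mathcal Q$ whose gap in $\theta_2^*$ is at least a constant times that term divided by $\sqrt{n\alpha}$. Below, $c_1>0$ is sufficiently small, depending on $\zeta$.

*The constant term.* Let $X=(1,x_2,\ldots,x_p)^{\mathrm T}$ have independent uniform signs $x_j$. Compare the conditional densities $f_{0,0}$ and $f_{0,hx_2}$, with $h=c_1/\sqrt{n\alpha}$. The gap is $h$. By Lemma 14, the $n$-sample $\chi^2$-divergence is at most $\exp(C_*c_1^2)-1\le1$.

*The quantile term.* Apply Lemma 15(I) with $k=s_\beta$ and $h=c_0\sqrt k\,\eta$. Then $\alpha h^2\le\pi_0$ and $hM\le c_0s_\beta\eta\le c_0$. The gap is at least a constant times $s_\beta\eta^2$.

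*The ES term in setting (i).* Apply Lemma 15(II) with $k=\lfloor\mu^{-2}\rfloor$ and $h=c_1s_\theta\eta\mu\le c_1$. Here $\pi_0\ge c_0/2$ and $M$ is bounded, so $h$ is admissible. The sum in (8) is at most $1+h\sqrt k/\eta\le1+c_1s_\theta\le s_\theta$. The gap is at least a constant times $s_\theta\eta\mu$.

*The ES term in setting (ii).* Apply Lemma 15(II) with $k=s_\theta-1$ and $h=c_1\min\{\sqrt k\,\eta,(\log n)^{-1/2}\}$. This is admissible because $M^2\le2\log(2n/c_0)$. The gap is at least a constant times $\min\{s_\theta\eta\mu,\ \mu\sqrt{s_\theta/\log n}\}$.

In every case the total variation distance is eventually at most $1/2$. Le Cam's two-point argument, applied to the largest gap, gives (18).

Now suppose that $\Gamma_n\not\to0$. Along a subsequence, one of the constructions from Lemma 15 has gap $\omega_0-\omega_1\ge c'/\sqrt{n\alpha}$ for some $c'>0$, where $\omega_0=\theta_2^*(P_0)$ and $\omega_1=\theta_2^*(P_S)$. If the stated statistics existed, then $\bar P(\widetilde\omega\le\omega_1)\to1/2$. Since $\chi^2(\bar P,P_0^n)\to0$, also $P_0^n(\widetilde\omega\le\omega_1)\to1/2$. However,

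$$P_0^n(\widetilde\omega\le\omega_1)\le P_0^n\{(\widetilde\omega-\omega_0)/\widetilde s\le-c'/C\}+o(1)\to\Phi(-c'/C)<1/2,$$

where $\Phi$ is the standard normal distribution function. This is a contradiction. ∎

## Appendix C. Proof of Technical Lemmas

### C.1 Proof of Lemma 10

Call the supremum $F$, and let $\epsilon_i$ be independent uniform signs. The contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) states that $\mathbb E\sup_t|\sum_i\epsilon_i\phi_i(t_i)|\le2\mathbb E\sup_t|\sum_i\epsilon_it_i|$ for 1-Lipschitz $\phi_i$ with $\phi_i(0)=0$, where $t$ ranges over a bounded subset of $\mathbb R^n$. Symmetrization, contraction and the sub-Gaussian maximal inequality give

$$\mathbb EF\le4r\,\mathbb E\Big\|\frac1n\sum_i\epsilon_iH_i\mathsf x_i\Big\|_\infty\le4rBH\sqrt{2\log(2d)/n}\le10rBH\mu.$$

Let $F^{(i)}$ be obtained by replacing the $i$th triple with an independent copy. Then $|F-F^{(i)}|\le Br(H_i+H_i')/n$. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) gives

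$$\operatorname{var}F\le\tfrac12\sum_i\mathbb E(F-F^{(i)})^2\le2B^2r^2H^2/n.$$

Chebyshev's inequality finishes the proof. ∎

### C.2 Proof of Lemma 11

Splitting according to whether $|z_i|>t$, we obtain

$$\sum_i\mathbb E\{W_i^2\mathbb 1(|W_i|>\epsilon)\}\le K^2\|u\|_{n,2}^2\varphi(t)+\frac{K^2t\|u\|_{n,3}^3}{\epsilon\sqrt{n\alpha}}.$$

Let $n\to\infty$ and then $t\to\infty$ to get the first claim. Hence $\sum_iW_i^2\mathbb 1(|W_i|>\epsilon)\to0$ in mean. The variance of $\sum_iW_i^2\mathbb 1(|W_i|\le\epsilon)$ is at most $\epsilon^2K^2\|u\|_{n,2}^2$. Letting $\epsilon\to0$ gives the second claim. ∎

### C.3 Proof of Lemma 12

We have $\mathbb E(w_i^\circ X_i)=\bar a$, $\mathbb E(w_i^\circ)^2\le K^2$ and $\mathbb E|w_i^\circ|^3\le K^9$. Lemma 10 with $G_i(t)=w_i^\circ t$ and $r=1$ gives $\|\bar a-\mathbb X^{\mathrm T}w^\circ/n\|_\infty\le12K^2\mu$ w.h.p. The definition of $\bar a$ gives $\|a-\bar a\|_\infty\le\mu$, so (9) holds. By Markov's inequality, (11) fails with probability at most $K^9(n\alpha)^{-1/4}$.

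The variables $(w_i^\circ)^2$, $w_i^\circ X_i^{\mathrm T}\bar a$ and $(X_i^{\mathrm T}\bar a)^2$ are bounded in $L_{3/2}$, so they obey the weak law of large numbers uniformly. The second has mean one. Thus w.h.p. $w^\circ$ satisfies (10), and both $\|w^\circ\|_{n,2}$ and $\|\mathbb X\bar a\|_{n,2}$ are at most $2K$. Minimality gives $\|w\|_{n,2}\le\|w^\circ\|_{n,2}$. Constraint (10) and Cauchy–Schwarz give $\|w\|_{n,2}\ge1/(4K)$. ∎

### C.4 Proof of Lemma 13

Each part is an application of Lemma 10 with $r=1$.

For (a), condition on $\mathbb X$. The $\psi_i$ are centered with variance at most $\alpha$, and $\|w\|_{n,2}\le\|v\|_{n,2}\le3K$. The first two quantities are therefore at most $36K^2\alpha\eta\le\lambda_q/2$. For the third, let $\mathsf x_i$ list the entries of $X_iX_i^{\mathrm T}$ and take $B=K^2$.

For (b), take $G_i(t)=\xi_it$ and use (19).

For (c), take $G_i(t)=|t|$ and use homogeneity, together with

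$$\|\mathbb X\delta\|_{n,2}\ge\|\mathbb X\delta\|_{n,1},\qquad\mathbb E|X^{\mathrm T}\delta|\ge\frac{\{\mathbb E(X^{\mathrm T}\delta)^2\}^2}{\mathbb E|X^{\mathrm T}\delta|^3}\ge K^{-7}\|\delta\|_2.$$

This last argument is a simple instance of the small-ball method (Mendelson, 2015). ∎

### C.5 Proof of Lemma 14

Let $g_0$ be the trapezoidal density that equals $1/5$ on $[-2,2]$ and vanishes outside $[-3,3]$. Choose odd Lipschitz functions $g_1,g_2$, supported in $[-2,-1]\cup[1,2]$, such that

$$\int_{-2}^{-1}(1,y)\,g_1(y)\,\mathrm dy=(1,0),\qquad\int_{-2}^{-1}(1,y)\,g_2(y)\,\mathrm dy=(0,1).$$

On $[-2,-1]$, linear combinations of two triangular bumps with different centers will do. Define

$$f_{q,b}(y)=2\alpha\{g_0(y)-qg_1(y)/5+bg_2(y)/2\}+(1-2\alpha)g_0(y-6).$$

For a small $c_*\le1/2$, this is a density and is at least $\alpha/5$ on $[-2,2]$. The $\chi^2$ bound follows.

On $[-1,1]$ the distribution function is $\alpha+2\alpha(y-q)/5$. Hence the quantile at level $\alpha(1+t)$ is $q+5t/2$ for $|t|\le1/5$. With $m_0=2\int_{-\infty}^0yg_0(y)\,\mathrm dy$, direct integration gives

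$$\alpha^{-1}\int_{-\infty}^qyf_{q,b}(y)\,\mathrm dy=m_0+b+q^2/5.$$

Finally, $|\varepsilon_-|\le4$, and the density equals $2\alpha/5$ on $[q-1/2,q]$. These facts give Conditions 2 and 3, also after rescaling by a factor in $[1,2]$. ∎

### C.6 Proof of Lemma 15

As in Cai and Guo (2017), we hide a sparse direction among many covariates. The null law will be obtained by averaging the hidden covariates out.

*The design.* Take $k$ disjoint blocks of size $N=\lfloor(p-2)/k\rfloor$ in $\{3,\ldots,p\}$. Let $S$ contain one index from each block, and put $T=k^{-1/2}\sum_{j\in S}x_j$. Let $\mathsf U$ be the uniform law on $\{1\}\times\{-1,1\}^{p-1}$. By Hoeffding's inequality and $|T|\le\sqrt k$, we have $\pi:=\mathsf U(|T|>M)\le\pi_0$.

Set $r=0$ in case (I) and $r=\sqrt{\pi_0}$ in case (II). For small $c_0$, we have $\pi\le1/12$ and $rM\le1/2$. Under $P_S$, let $X$ have $\mathsf U$-density

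$$(1-\pi)^{-1}\,\mathbb 1(|T|\le M)\,(1+rx_2T).$$

This density is at most 2, and it is at least $1/2$ on $\{|T|\le M\}$. For unit $u$, we have $\mathbb E_{\mathsf U}(X^{\mathrm T}u)^2=1$ and $\mathbb E_{\mathsf U}(X^{\mathrm T}u)^4\le3$. Therefore

$$\mathbb E_S(X^{\mathrm T}u)^4\le6,\qquad\mathbb E_S(X^{\mathrm T}u)^2\ge(1-\sqrt{3\pi})/2\ge1/4.$$

Condition 1 follows, and $\nu:=\mathbb E_ST^2\in[1/4,1]$.

*The response.* Let $Y=\tau Y'$, where $Y'$ has conditional density $f_{q,b}$ and

$$\text{(I)}\quad\tau=\frac{3+x_2}2,\quad q=\frac{hT}\tau,\quad b=-\frac{q^2}5;\qquad\qquad\text{(II)}\quad\tau=1,\quad q=0,\quad b=hT.$$

These parameters are admissible if $c_0\le c_*$. By Lemma 14, the conditional quantile and ES are $(hT,\tau m_0)$ in case (I) and $(0,m_0+hT)$ in case (II). All four are linear in $X$, with the stated coefficients.

*The null law.* Under $P_0$, let $W=(x_2,Y)$ have its $P_S$-marginal, which does not depend on $S$. Let $x_1=1$, and let $x_3,\ldots,x_p$ be independent uniform signs, independent of $W$. Then $X\sim\mathsf U$.

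Since $f_{q,b}$ is affine in $(q,b)$ and $\mathbb E_S(q|x_2)=0$, the density of $Y'$ given $x_2$ is $f_{0,\bar b}$ with $\bar b=\mathbb E_S(b|x_2)$. This equals $-h^2\nu/(5\tau^2)$ in case (I) and $hr\nu x_2$ in case (II). The conditional quantile under $P_0$ is therefore zero. Using $1/\tau=(3-x_2)/4$ in case (I), the conditional ES is

$$\text{(I)}\quad\tau m_0-h^2\nu(3-x_2)/20;\qquad\qquad\text{(II)}\quad m_0+hr\nu x_2.$$

So $P_0$ satisfies the model, and the gaps are $h^2\nu/20$ and $hr\nu$.

*The divergence.* Let $L_S=\mathrm dP_S/\mathrm dP_0$. We have $|q|,|b|\le h|T|$ and $|\bar b|\le h$. Lemma 14 therefore gives, for absolute constants $C'$ and $C''$,

$$\mathbb E_0L_S^2\le(1-\pi)^{-2}\,\mathbb E_{\mathsf U}\big[\mathbb 1(|T|\le M)(1+rx_2T)^2\{1+C'\alpha h^2(1+T^2)\}\big]\le1+C''\pi_0.$$

Given $W$, the ratio $L_S$ is a symmetric function of $(x_j)_{j\in S}$, and it is the same function for every $S$. Its Walsh expansion thus has the form

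$$L_S=\sum_{E\subseteq S}\ell_{|E|}(W)\prod_{j\in E}x_j.$$

Here $\ell_0=1$, because the two laws have the same $W$-marginal. With $J=|S\cap S'|$, orthogonality gives

$$\mathbb E_0(L_SL_{S'})-1=\sum_{d\ge1}\binom Jd\mathbb E_0\ell_d^2\le\frac Jk\sum_{d\ge1}\binom kd\mathbb E_0\ell_d^2=\frac Jk(\mathbb E_0L_S^2-1)\le C''c_0J\mu^2.$$

This step is a conditional version of the maximal correlation bound of Dembo et al. (2001).

Choose $c_0\le\zeta/C''$. For independent uniform $S$ and $S'$, the overlap $J$ is binomial with parameters $k$ and $1/N$. Since $N\ge p/(2k)$ for large $p$,

$$1+\chi^2(\bar P,P_0^n)=\mathbb E_{S,S'}\{\mathbb E_0(L_SL_{S'})\}^n\le\mathbb E\,p^{\zeta J}\le\exp(kp^\zeta/N)\le\exp(2p^{-\zeta})\to1.$$

This proves the lemma. For Remark 9, note that the conditional mean of $x_2$ given the other covariates is $rT$ under $P_S$. With $\mathbf 1_S$ the indicator vector of $S$, this gives $\Sigma^{-1}e_2=(e_2-rk^{-1/2}\mathbf 1_S)/(1-r^2\nu)$. Its $\ell_1$-norm is at most $2(1+k\mu)$. ∎
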